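# How Many Parallel Gradient Steps Does a Maximal Independent Set Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable solvers for the Maximum Independent Set problem run many gradient trajectories in parallel on a quadratic whose local minimizers are the maximal independent sets. We determine how far parallelism can replace iterations. With $M$ gradient evaluations per iteration, where $\ln^2 n\le M\le n$, and polylogarithmic word length, finding any local minimizer takes $\Theta(\log n/\log M)$ iterations. The lower bound holds for every algorithm in which each vertex broadcasts a bounded number of bits per round. In particular, computing a maximal independent set in the broadcast congested clique requires $\Omega(\log n/\log\log n)$ rounds. This improves exponentially on the $\Omega(\log\log n)$ bound of Assadi, Kol and Zhang. For exact gradients on Erdős–Rényi graphs, we also find the sharp constant in the progress that one iteration can make.

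## 1. Introduction

Luby (1986), and independently Alon, Babai and Itai (1986), showed that $O(\log n)$ parallel rounds suffice to find a maximal independent set (MaxIS). Whether fewer rounds suffice depends on how much information a round can carry.

The same question arises for differentiable solvers of the Maximum Independent Set problem. The pCQO-MIS method of Alkhouri et al. (2025) minimizes a box-constrained quadratic whose local minimizers are the MaxISs. It runs a batch of momentum trajectories in parallel, and then restarts near the best solution found. More hardware allows a wider batch, but the iterations remain sequential. How many iterations are unavoidable, however the trajectories are initialized, tuned and coordinated?

Locality arguments do not answer this. The clique term of the objective couples all coordinates, and restarts use global information. The remaining restriction is that each coordinate of a gradient is a short function of one row of the adjacency matrix. This is the restriction that defines the broadcast congested clique, also called the shared blackboard model.

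The best lower bound we know of in that model is due to Assadi, Kol and Zhang (2022). They show that $T$ rounds require $\Omega(n^{1/20^{T+1}})$ bits from some vertex, which gives $\Omega(\log\log n)$ rounds at polylogarithmic bandwidth. We prove the following.

1. **A tight round lower bound.** With $B$ bits per vertex per round, finding a MaxIS requires $\Omega(\log n/\log(B\log n))$ rounds. The hard instances come from a stochastic block model.

2. **The parallel complexity of a local minimizer.** A known sampling strategy, implemented with gradient queries, matches this bound. A batch of width $M$ therefore saves a factor of order $\log M$ and no more.

3. **A sharp rate on Erdős–Rényi graphs.** Over a wide range of parameters, the largest independent set that $T$ iterations of $M$ exact gradients can find in $G(n,p)$ has size $(2+o(1))\,T\log_{1/(1-p)}M$.

## 2. Preliminaries

**Notations.** The graph $G$ has vertex set $V=[n]$, adjacency matrix $\mathbf A_G$ and complement $G'$. The all-ones vector is $\mathbf e$. A set of vertex pairs is *empty* if it contains no edge of $G$. For a set $F$ of pairs, $F[U]$ consists of those lying inside $U$. "With high probability" (w.h.p.) means with probability $1-o(1)$, and $n$ is always assumed large.

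**Problem Statement.** The clique-informed objective on $[0,1]^n$ and its gradient are
$$
f(\mathbf x)=-\mathbf e^T\mathbf x+\tfrac{\gamma}{2}\mathbf x^T\mathbf A_G\mathbf x-\tfrac{\gamma'}{2}\mathbf x^T\mathbf A_{G'}\mathbf x,
$$
$$
\nabla f(\mathbf x)=(\gamma+\gamma')\mathbf A_G\mathbf x+\gamma'\mathbf x-(1+\gamma'\mathbf e^T\mathbf x)\mathbf e .
$$
Evaluating the gradient is thus equivalent to computing $\mathbf A_G\mathbf x$.

Take $\gamma'>0$ and $\gamma>1+\gamma'n$. Then the local minimizers are exactly the indicator vectors of MaxISs (Alkhouri et al., 2025). Indeed, two fractional coordinates would give an indefinite $2\times2$ Hessian. When all coordinates other than $v$ are binary, $\partial_vf$ is positive if $v$ has a selected neighbor and negative otherwise.

**Definition 1 (Broadcast algorithm).** In each of $T\ge1$ rounds, all vertices simultaneously publish $B\ge1$ bits each. The bits of $v$ are an arbitrary function of $v$, its row of $\mathbf A_G$, all earlier messages and random coins. The output is a function of the messages and coins. Computation is unrestricted.

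**Definition 2 (Exact gradient method).** In each of $T$ iterations, the method chooses $M$ points using all earlier answers and random coins, and receives their exact gradients. Each point lies in $\{0,1/q,\dots,1\}^n$ for some integer $q\le2^b$. We call $M$ the *width* and $b$ the *precision*.

An exact gradient method is a broadcast algorithm with $B=M\lceil b+\log_2n\rceil$. Definition 1 also covers floating-point gradients with arbitrary rounding. It therefore includes pCQO-MIS with its degree-based initialization, MaxIS checks and warm restarts. It also includes graph neural networks whose vertices share $B$ bits of features per layer. If vertices decide their own membership, one extra round publishes the output.

Throughout, we write
$$\Gamma=B\ln^6n .$$
Appendix B discusses earlier work and the origin of our tools.

## 3. Iterations Versus Parallel Width

We first state the lower bound, then the matching strategy, and finally the sharp result for Erdős–Rényi graphs. Full proofs are in Appendix A.

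### 3.1 The Lower Bound

Let $w=\sqrt n$ and $r=\lceil\ln n\rceil$. Split $V$ into $r$ clusters whose sizes differ by at most one. In the distribution $\mathcal D_n$, all pairs are independent. A *cross* pair, which joins two clusters, is a non-edge with probability $e^{-1/w}$. An *inner* pair is a non-edge with probability $e^{-r/w}$. A vertex therefore has about as many inner neighbors as cross neighbors.

**Theorem 1 (Round lower bound).** Let $G\sim\mathcal D_n$, and consider any broadcast algorithm with
$$T\le \frac{\ln n}{1600\ln\Gamma}.$$
W.h.p. its output, if independent, has at most $198\,Tw\ln\Gamma$ vertices, while every MaxIS has more than $w\ln n/8$ vertices. Hence the algorithm outputs a MaxIS with probability $o(1)$. This holds even if the clusters and all cross edges are public.

*Proof Sketch:* We track the inner non-edges that the messages certify. They can be oriented with small out-degree, so the vertices on which a round makes progress lie in short lists. Split the clusters into two sides, which choose their lists independently. If a list is predictable, its inner edges are still random and it has no large independent set. If the lists are unpredictable, independent replicas of the two sides give many disjoint lists. Success for all pairs of replicas would then force a structure that the cross edges do not contain.

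**Remark 1.** The theorem also limits approximate progress. Coming within a constant factor of the size of a greedy solution already requires $\Omega(\log n/\log\Gamma)$ rounds.

### 3.2 A Matching Optimization Strategy

The following procedure is the vertex-sampling method of Ahn et al. (2015) and Ghaffari et al. (2018), with the sampling rate adapted to the width.

**Algorithm 1.** Start with $I=\emptyset$, $W=V$ and $\Delta=n$. Repeat:

1. Put each vertex of $W$ in $U$ independently with probability $\rho=\min\{1,M/(6\Delta)\}$.
2. Recover $G[U]$ with one batch of gradients. Add a greedy MaxIS of $G[U]$ to $I$.
3. If $\rho=1$, return $I$.
4. Use one gradient to remove $I$ and its neighbors from $W$. Set $\Delta\leftarrow3\ln n/\rho$.

**Theorem 2 (Matching upper bound).** Let $\ln^2n\le M\le n$. Algorithm 1 can be run as an exact gradient method of width $M$ and precision $\lceil\log_2 2n\rceil$. On every graph, it returns a MaxIS w.h.p. within $O(\log n/\log M)$ iterations.

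*Proof Sketch:* A batch of power-sum queries reveals every neighborhood in $U$ of size less than $M$. Each phase divides the degree bound by at least $M^{1/3}$.

**Corollary 1.** For $\ln^2n\le M\le n$ and $\lceil\log_22n\rceil\le b\le(\log n)^{O(1)}$, finding a local minimizer of $f$ with probability $2/3$ takes $\Theta(\log n/\log M)$ iterations in the worst case. For $\ln^4n\le B\le n$, finding a MaxIS by broadcast takes $\Theta(\log n/\log B)$ rounds.

The corollary follows from the two theorems, because $\ln\Gamma$, $\ln B$ and $\ln M$ have the same order in these ranges.

### 3.3 The Sharp Rate on Erdős–Rényi Graphs

**Theorem 3 (Progress per iteration).** Let $G\sim G(n,p)$ with $0<p\le1/2$. Put $d=np$ and $\lambda=-\ln(1-p)$.

(i) Fix $\varepsilon>0$. For every exact gradient method, w.h.p. the output, if independent, has size at most
$$\frac{(2+\varepsilon)T}{\lambda}\left(\ln\Gamma+\varepsilon\sqrt p\,\ln n\right).$$

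(ii) If $M\ge\ln^3n$ and $T\le\ln n$, some exact gradient method of precision $\lceil\log_22n\rceil$ w.h.p. finds an independent set of size at least
$$\frac1\lambda\min\left\{(2-o(1))T\ln M,\ \ln\frac d{TM}\right\}.$$

*Proof Sketch:* For (i), linearity lets us split each gradient according to a random coloring of the pairs. A small fraction of the colors determines the lists, so nearly all pairs in a list are still random. For (ii), each iteration solves a new subgraph of average degree about $M/6$ by exhaustive search.

**Remark 2.** Suppose that $b$ is as in Corollary 1, $\ln\ln n=o(\ln M)$, $\sqrt p\ln n=O(\ln M)$ and $TM^{2T+1}\le d$. Then both bounds equal $(2+o(1))T\ln M/\lambda$. This includes constant $p$ with $M=n^\delta$ and $(2T+1)\delta<1$.

**Remark 3.** A dense matrix product has the same cost at every edge density, but density does enter the iteration bound. For $p\le\ln^{-2}n$, reaching the greedy size $\ln d/\lambda$ takes at least $(\frac12-o(1))\ln d/\ln\Gamma$ iterations.

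## 4. Conclusion

Parallel width shortens the search for a local minimizer only by the logarithm of the width. The obstruction is informational, so it persists for any optimizer or learned model that fits Definition 1.

At bandwidth $B=O(\log n)$, a factor $\log\log n$ remains between Theorem 1 and Luby's algorithm. Theorem 3 requires exact products. The results are asymptotic, and we do not claim that momentum descent itself attains the upper bounds.

# Appendix

## A. Proofs

### A.1 Certified Non-Edges

Both lower bounds use the following setting. Fix the algorithm's coins; all estimates are uniform in this choice.

Some data are public from the start. Given these data, there are disjoint *classes* of pairs $P_1,\dots,P_r$, and each class pair is independently a non-edge with probability $e^{-\theta}$. Let $G^i$ be the restriction of $G$ to $P_i$, and let $\mathsf P$ denote its prior law.

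In each round, each class emits a message with $B$ bits at each vertex. The bits at $v$ are determined by the public data, the messages of earlier rounds, and the pairs of $G^i$ that contain $v$. The output is determined by the public data and all messages. We assume $r,T\le\ln^2n$.

Fix $\eta\in(0,1)$ and put $\mu=(1-\eta)\theta$. For each class we maintain a set $X^i_t$ of possible values of $G^i$ and a set $F^i_t\subseteq P_i$ of *certified* pairs. Initially all values are possible and $F^i_0=\emptyset$.

In round $t$, let $Z_1$ consist of the members of $X^i_{t-1}$ that produce the observed message. For $j=1,2,\dots$, while $Z_j\ne\emptyset$, choose $E_j\subseteq P_i\setminus F^i_{t-1}$ to maximize
$$e^{\mu|E_j|}\,\mathsf P(E_j\text{ empty}\mid Z_j),\tag{1}$$
breaking ties by a fixed rule. Set $Y_j=Z_j\cap\{E_j\text{ empty}\}$ and $Z_{j+1}=Z_j\setminus Y_j$. The maximum is at least $1$, so $Y_j\neq\emptyset$, and the sets $Y_j$ partition $Z_1$.

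Reveal the index $j$ with $G^i\in Y_j$, and put
$$X^i_t=Y_j,\qquad F^i_t=F^i_{t-1}\cup E_j .$$
Let $F_t=\bigcup_iF^i_t$. The *history* $\Pi_t$ consists of the public data and all messages and indices up to round $t$. The indices are used only in the analysis.

**Lemma 1.** Given $\Pi_t$, the $G^i$ are independent with laws $\mathsf P(\cdot\mid X^i_t)$. Any set $E$ of class pairs disjoint from $F_t$ is then empty with probability at most $e^{-\mu|E|}$. Given $\Pi_{t-1}$, the set $F^i_t$ is a function of $G^i$ alone.

*Proof.* Given $\Pi_{t-1}$, the message and index of class $i$ depend only on $G^i$. This proves the last claim. By induction, the inputs consistent with $\Pi_t$ form the product $\prod_iX^i_t$, which proves the first. For $E\subseteq P_i\setminus F^i_t$, comparing $E_j$ with $E_j\cup E$ in (1) gives $\mathsf P(E\text{ empty}\mid Y_j)\le e^{-\mu|E|}$. For $t=0$ the bound holds because $\mu\le\theta$. Multiply over the classes. ∎

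**Lemma 2.** W.h.p. every $F^i_t$ has an orientation with all out-degrees at most
$$D=\frac{2T(B+9\ln n)}{\eta\theta}.$$

*Proof.* Fix a class $i$ and a set $U$ of $u\ge1$ vertices. Let $\omega$ be the actual values of the pairs of $P_i$ that do not lie inside $U$. For a set $X$ of values of $G^i$, write $\pi(X)=\mathsf P(X\mid\omega)$.

Condition on $\Pi_{t-1}$, and define
$$Z'_j=Z_j\cap\{E_j\setminus E_j[U]\text{ empty}\}.$$
For the actual index $j$, the pairs in $E_j\setminus E_j[U]$ are non-edges in $\omega$. Thus $\pi(Z_j)=\pi(Z'_j)$, and
$$
\frac{\pi(X^i_{t-1})}{\pi(X^i_t)}
=\underbrace{\frac{\pi(X^i_{t-1})}{\pi(Z_1)}}_{Q_1}\cdot
\underbrace{\frac{\pi(Z_1)}{\pi(Z_j)}}_{Q_2}\cdot
\underbrace{\frac{\pi(Z'_j)}{\pi(Y_j)}}_{Q_3}.
$$
We bound the three factors separately.

* Given $\omega$, only the bits at vertices of $U$ can vary. The factor $Q_1$ is the reciprocal of the conditional probability of the observed message. Hence $\mathbb E Q_1\le2^{Bu}$.
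* Given $\omega$ and the message, $1/Q_2$ is the probability of an index at least as large as the observed one. Hence $\Pr(Q_2\ge s)\le1/s$ for all $s\ge1$.
* Given the message and $j$, the law of $G^i$ is $\mathsf P(\cdot\mid Y_j)$. Hence
$$\mathbb E Q_3=\frac{\mathbb E_{\mathsf P}\big[\pi(Z'_j)\mathbf 1\{\pi(Y_j)>0\}\big]}{\mathsf P(Y_j)}\le\frac{\mathsf P(Z'_j)}{\mathsf P(Y_j)}\le e^{\mu|E_j[U]|}.$$
The last step compares $E_j$ with $E_j\setminus E_j[U]$ in (1).

Take $s=n^{3u}$, and apply Markov's inequality to $Q_1$ and $Q_3$. Except with probability $3n^{-3u}$,
$$Q_1Q_2Q_3\le n^{9u}2^{Bu}e^{\mu|E_j[U]|}.$$
A union bound makes this hold w.h.p. for all $U,i,t$.

Every member of $X^i_t$ has $F^i_t$ empty. Multiplying over the rounds therefore gives
$$e^{\theta|F^i_t[U]|}\le\frac1{\pi(X^i_t)}\le(n^92^B)^{Tu}e^{\mu|F^i_t[U]|}.$$
It follows that $|F^i_t[U]|\le D|U|/2$ for every $U$. Repeatedly remove a vertex of degree at most $D$, orienting its remaining pairs away from it. ∎

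Orient each $F^i_t$ by a fixed rule that minimizes its maximum out-degree. Orientations in different rounds need not agree. For $R\subseteq V$ and $C\subseteq[r]$, the *list* $\Lambda_t(R,C)$ is the set of out-neighbors of $R$ in $\bigcup_{i\in C}F^i_t$. Given $\Pi_{t-1}$, it depends only on $(G^i)_{i\in C}$.

For a threshold $a>0$, let $H_t(S)$ be the set of vertices of $S$ with at least $a$ in-neighbors in $S$ under the orientation of $F_t$. Counting pairs at their heads gives
$$|F_t[K]|\le a|K|\quad\text{for all }K\subseteq S\setminus H_t(S).\tag{2}$$
Since $H_0(S)=\emptyset$, we also have
$$|S|\le|S\setminus H_T(S)|+\sum_{t=1}^T|H_t(S)\setminus H_{t-1}(S)|.\tag{3}$$

### A.2 Proof of Theorem 1

Make the cross edges public, and let $P_i$ be the inner pairs of cluster $i$. The broadcasts of that cluster form the message of class $i$. Apply Section A.1 with
$$\theta=r/w,\qquad\eta=\tfrac12,\qquad a=w/r,$$
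and set
$$h=\lceil32w\ln\Gamma\rceil,\qquad N=\lceil\Gamma^2\rceil .$$
The hypothesis gives $T\le\ln n$ and $\Gamma\le n^{1/1600}$. In particular, $D\le40Bw\ln n$ and $N^2\le n^{1/10}$.

**Step 1: Three properties of the graph.** The following hold w.h.p.

**(a)** *Every independent set has at most $3w$ vertices in each cluster.*

For $k=\lfloor3w\rfloor+1$, the expected number of independent $k$-sets within clusters is at most $n^ke^{-rk(k-1)/(2w)}=o(1)$.

**(b)** *Every MaxIS has more than $w\ln n/8$ vertices.*

Fix $I$ with $|I|\le w\ln n/8$. Some cluster contains at most $|I|/r$ of its vertices. That cluster has at least $n/(2r)$ vertices outside $I$. Each of them independently has no neighbor in $I$ with probability at least $e^{-2|I|/w}\ge n^{-1/4}$. So $I$ is dominating with probability at most $\exp(-n^{3/4}/(2r))$. There are at most $\exp(w\ln^2n)$ choices of $I$.

**(c)** *There are no pairwise disjoint sets $U_1,\dots,U_N,U'_1,\dots,U'_N$, each of size at most $\Gamma w$, such that:*

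* *no cluster meets both some $U_i$ and some $U'_j$; and*
* *for all $i,j$, there are $h$-subsets of $U_i$ and of $U'_j$ with no edge between them.*

There are at most $\exp(3N\Gamma w\ln n)$ choices of the sets. For each $(i,j)$, the second condition has probability at most $\Gamma^{2h}e^{-h^2/w}\le e^{-w}$. These $N^2$ events concern disjoint sets of cross pairs, so they are independent. Since $N\ge\Gamma^2$, the union bound is $o(1)$.

Property (c) depends only on the public data.

**Step 2: Fresh sets.** Call $K$ *$t$-fresh* if $|F_t[K']|\le a|K'|$ for every $K'\subseteq K$. By convexity, a $t$-fresh set of size $h$ has at least
$$\frac{h^2}{2r}-\frac h2-ah\ge\frac{h^2}{4r}$$
inner pairs outside $F_t$. For any such set chosen from $\Pi_t$, Lemma 1 gives
$$\Pr(K\text{ has no inner edge}\mid\Pi_t)\le e^{-h^2/(8w)}\le\Gamma^{-4h}.\tag{4}$$

**Step 3: Two sides cannot coordinate in one round.** Fix $t$, $R\subseteq V$, $C\subseteq[r]$, and a history $\Pi_{t-1}$ whose cross edges satisfy (c). Let
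$$\xi=(G^i)_{i\in C},\qquad\zeta=(G^i)_{i\notin C}.$$
These are conditionally independent. Write $\Lambda(\xi)=\Lambda_t(R,C)$ and $\Lambda'(\zeta)=\Lambda_t(R,[r]\setminus C)$, replacing a list by $\emptyset$ if it has more than $\Gamma w$ vertices.

Let $\mathcal E(\xi,\zeta)$ be the event that there are $(t-1)$-fresh sets $K\subseteq\Lambda(\xi)$ and $K'\subseteq\Lambda'(\zeta)$, each of size $2h$, whose union is independent. We claim that
$$\Pr(\mathcal E\mid\Pi_{t-1})\le\exp(-n^{1/3}).\tag{5}$$

Draw independent copies $\xi_1,\dots,\xi_N$ and $\zeta_1,\dots,\zeta_N$ from the conditional laws, keeping the cross edges fixed. Two applications of Jensen's inequality give
$$
\begin{aligned}
\Pr\big(\mathcal E(\xi_i,\zeta_j)\ \forall i,j\big)
&=\mathbb E_{\zeta_1,\dots,\zeta_N}\Big[\Pr_\xi\big(\mathcal E(\xi,\zeta_j)\ \forall j\big)^N\Big]\\
&\ge\Big(\mathbb E_\xi\big[\Pr_\zeta(\mathcal E(\xi,\zeta))^N\big]\Big)^N
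\ge\Pr(\mathcal E)^{N^2}.
\end{aligned}\tag{6}
$$

Let $O_i=\bigcup_{l\ne i}\Lambda(\xi_l)$. This set is independent of $\xi_i$ and has at most $N\Gamma w$ vertices. It therefore has at most $\Gamma^{3h}$ subsets of size $h$. By (4), the probability that it contains a $(t-1)$-fresh $h$-set with no inner edge in $\xi_i$ is at most $\Gamma^{-h}\le e^{-w}$. The same holds for $O'_j=\bigcup_{l\ne j}\Lambda'(\zeta_l)$ and $\zeta_j$.

Suppose that none of these $2N$ exceptional events occurs and that every $\mathcal E(\xi_i,\zeta_j)$ holds. The sets
$$U_i=\Lambda(\xi_i)\setminus O_i,\qquad U'_j=\Lambda'(\zeta_j)\setminus O'_j$$
are pairwise disjoint, and the two families lie in different clusters. For each $(i,j)$, the witness $K$ has fewer than $h$ vertices in $O_i$, because subsets of fresh sets are fresh. So it has at least $h$ vertices in $U_i$. Likewise $K'$ has at least $h$ vertices in $U'_j$. There is no edge between $K$ and $K'$, which contradicts (c).

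The left side of (6) is therefore at most $2Ne^{-w}$. Taking the $N^2$-th root proves (5).

There are $\exp(O(\ln^5n))$ triples $(t,R,C)$ with $|R|\le\ln^4n$. So w.h.p. $\mathcal E$ occurs for none of them.

**Step 4: Progress in one round.** Assume this, together with (a) and the conclusion of Lemma 2. We show that every independent set $S$ and every $t$ satisfy
$$|H_t(S)\setminus H_{t-1}(S)|<5h.\tag{7}$$

In each cluster that meets $S$, sample $\lceil6r\ln n\rceil$ vertices of $S$ uniformly with replacement. Let $R$ be the set of all sampled vertices, so $|R|\le\ln^4n$. A vertex of $H_t(S)$ has at least $w/r$ in-neighbors among the at most $3w$ vertices of $S$ in its cluster. The sample misses all of them with probability at most $n^{-2}$. Hence some choice of $R$ satisfies
$$H_t(S)\subseteq\Lambda_t(R,[r]),\qquad|\Lambda_t(R,[r])|\le|R|D\le\Gamma w .$$

By (2), the set $H_t(S)\setminus H_{t-1}(S)$ is $(t-1)$-fresh. Suppose it has at least $5h$ vertices. Each cluster holds at most $3w\le h$ of them, so the clusters can be split into two sides that each hold at least $2h$. Then $\mathcal E$ occurs, a contradiction. This proves (7).

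**Step 5: The output.** The output $I$ is determined by $\Pi_T$. If $|I\setminus H_T(I)|\ge h$, its first $h$ vertices form a $T$-fresh set by (2). By (4), $I$ is then independent with conditional probability $o(1)$. Combining this with (3) and (7), w.h.p. an independent output satisfies
$$|I|\le h+5hT\le198\,Tw\ln\Gamma<w\ln n/8 .$$
By (b), it is not maximal. ∎

### A.3 Proof of Theorem 2

**Reading small neighborhoods.** Choose a prime $q$ with $n<q\le2n$. Given $U\subseteq V$, query the points
$$\mathbf x^{(j)}_u=\mathbf 1\{u\in U\}\,\frac{u^j\bmod q}{q},\qquad j=0,\dots,M-1 .$$
For every $v$, the answers give the number $s<q$ of its neighbors in $U$, and the first $M-1$ power sums of their labels in $\mathbb F_q$. If $s<M$, Newton's identities determine the monic polynomial whose roots are these labels. They therefore determine the neighbors.

**One phase.** Suppose $G[W]$ has maximum degree at most $\Delta$. A vertex of $W$ has at most $M/6$ neighbors in $U$ in expectation. By the Chernoff bound, it has $M$ or more with probability at most $2^{-M}$. So one batch recovers $G[U]$.

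Run the greedy step by scanning $W$ in a fixed order, tossing each vertex's sampling coin when it is reached. Call a vertex *free* if none of its neighbors has yet been selected. Suppose $v$ remains in $W$ after the phase and has more than $3\ln n/\rho$ remaining neighbors. Those neighbors were free when reached, and no free neighbor of $v$ was sampled. In particular, the first $\lceil3\ln n/\rho\rceil$ free neighbors all lost their tosses. This has probability at most $n^{-3}$.

The updated degree bound is therefore valid. When $\rho<1$, it equals
$$18\Delta\ln n/M\le\Delta M^{-1/3}.$$
After $O(\log n/\log M)$ phases we have $\rho=1$, and the greedy step makes $I$ maximal. Each phase uses at most two iterations and fails with probability at most $n(2^{-M}+n^{-3})$. ∎

### A.4 Proof of Theorem 3

**Part (i).** By the first moment method, w.h.p. every independent set has size at most $k=3\ln n/\lambda$. We may therefore assume $T\le\ln n$. Fix $\eta\in(0,1/100)$, and set
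$$h=\left\lceil\max\left\{\frac{2\ln\Gamma}{(1-16\eta)\lambda},\ \frac{\eta\ln n}{\sqrt\lambda}\right\}\right\rceil,\qquad r=\lceil\ln^{3/2}n\rceil,\qquad m=\left\lceil\frac{2k}{\eta^3h}\right\rceil .$$
Then $h\to\infty$ and $\lambda h^2\ge\eta^2\ln^2n$. Both $k/h$ and $m$ are $o(\ln n)$.

Color the pairs independently and uniformly with $r$ colors. Make the coloring public, and use the colors as classes. For each query $\mathbf x$, class $i$ emits $\mathbf A_{G^i}\mathbf x$. This takes at most $B$ bits per vertex per round, and these vectors sum to $\mathbf A_G\mathbf x$. Apply Section A.1 with $\theta=\lambda$ and $a=\eta h$.

**Step 1: Colors are balanced.** Call $v\in S$ *unbalanced* if at least $\eta^3h$ of its pairs inside $S$ share a color. We show that w.h.p. no set $S$ with $|S|\le k$ has $g=\lceil\eta h\rceil$ unbalanced vertices.

There are at most $n^{2k}$ choices of $S$, of $g$ vertices in it, and of one color for each of these vertices. At most $gk$ pairs of $S$ meet the chosen vertices. Each independently has the color assigned to one of its endpoints with probability at most $2/r$. At least $z=g\eta^3h/2$ pairs would have to do so. By the Chernoff bound, this has probability at most
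$$\left(\frac{4ek}{r\eta^3h}\right)^z=n^{-\omega(k)},$$
because the base is $o(1)$ and $z\ge\eta^6k\ln n/6$.

**Step 2: Lists determined by some of the colors.** Fix $t$, $C$, and $R$ with $|R|\le m$. Call a pair *unseen* if it lies outside $F_{t-1}$ and its color is not in $C$.

Condition on $\Pi_{t-1}$ and $(G^i)_{i\in C}$. This determines $\Lambda_t(R,C)$. Suppose that this list has size at most $mrD$, as it does on the event of Lemma 2. Since $mrD\le\Gamma h/e$, the list has at most $\Gamma^h$ subsets of size at most $h$.

By Lemma 1, the probability that one of these subsets is independent and spans at least $(1-14\eta)h^2/2$ unseen pairs is at most
$$\Gamma^he^{-(1-15\eta)\lambda h^2/2}\le e^{-\eta\lambda h^2/2}\le e^{-\eta^3\ln^2n/2}.$$
There are $e^{o(\ln^2n)}$ triples $(t,R,C)$. So w.h.p. no such subset exists for any of them.

**Step 3: Progress in one round.** On the preceding events, every independent $S$ and every $t$ satisfy
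$$|H_t(S)\setminus H_{t-1}(S)|<(1+\eta)h.\tag{8}$$
Otherwise, by Step 1, this difference contains a set $K$ of $h$ balanced vertices. Put each color in $C$ independently with probability $\eta$, and let $R$ consist of $m$ independent uniform samples from $S$.

Fix $v\in K$, and let $s\ge\eta h$ be its number of in-neighbors in $S$ at time $t$. The number of these whose pair with $v$ has its color in $C$ has mean $\eta s$. Since $v$ is balanced, its variance is at most $\eta^4hs$. By Chebyshev's inequality, it is at least $\eta^2h/2$ except with probability $4\eta$. When it is that large, $R$ misses all of these in-neighbors with probability at most $e^{-1/\eta}\le\eta$. Therefore
$$\Pr\big(v\notin\Lambda_t(R,C)\big)\le5\eta .$$

A pair of $K$ thus lies inside the list and has its color outside $C$ with probability at least $1-11\eta$. By (2), at most $\eta h^2$ pairs of $K$ belong to $F_{t-1}$. So for some $(R,C)$, the independent set $K\cap\Lambda_t(R,C)$ spans at least
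$$(1-11\eta)\left(\binom h2-\eta h^2\right)\ge(1-14\eta)\frac{h^2}{2}$$
unseen pairs. This contradicts Step 2 and proves (8).

**Step 4: The output.** Let $I$ be the output and let $s=\lceil4\eta h\rceil$. If $I\setminus H_T(I)$ has at least $s$ vertices, then by (2) its first $s$ vertices span at least $\binom s2-\eta hs\ge s^2/5$ pairs outside $F_T$. By Lemma 1, $I$ is then independent with conditional probability $o(1)$.

By (3) and (8), w.h.p. an independent output has size at most $(1+5\eta)Th$. Since $\lambda\le2p$, taking $\eta$ small in terms of $\varepsilon$ proves (i).

**Part (ii).** We use the classical fact that, if $p\le1/2$ and $up\to\infty$, the independence number of $G(u,p)$ is $(2+o(1))\ln(up)/\lambda$ w.h.p. (Janson et al., 2000, Chapter 7). We may assume $d>TM$.

Let $u=\lfloor M/(6p)\rfloor$, and start with $I=\emptyset$ and $W=V$. In each iteration, stop if $|W|<u$. Otherwise:

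1. Take the first $u$ vertices of $W$ as $U$.
2. Read all neighborhoods in $U$ of vertices of $W$, as in Section A.3.
3. Add a maximum independent set of $G[U]$ to $I$.
4. Delete $U$ and the neighbors of $I$ from $W$.

Earlier answers depend only on pairs that meet earlier sets $U$. So, given the past, $G[W]$ has law $G(|W|,p)$. The reading step fails with probability at most $n2^{-M}$. Each iteration adds $(2-o(1))\ln M/\lambda$ vertices with conditional probability $1-o(1)$. By Markov's inequality, w.h.p. all but $o(T)$ of the executed iterations do so. This proves (ii) unless the method stops early.

If it stops early, fewer than $Tu\le TM/(6p)$ vertices outside $I$ have no neighbor in $I$. Now fix any set $J$ with $\lambda|J|\le\ln(d/(TM))$. Then $|J|\le n/2$, and its number of outside non-neighbors is binomial with mean at least $TM/(2p)$. That number is below $TM/(4p)$ with probability at most $\exp(-\ln^3n/(16p))$. There are at most $(n+1)^{\ln n/p}$ such sets $J$, so w.h.p. this happens for none of them. An early stop therefore implies $\lambda|I|>\ln(d/(TM))$. ∎

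## B. Related Work

**1) Broadcast and streaming lower bounds.** Assadi, Kol and Oshman (2020) treated one-round protocols for MaxIS. Assadi, Kol and Zhang (2022) obtained the first multi-round bound, by round elimination. Their bandwidth exponent decays exponentially in $T$, whereas Theorems 1 and 2 show that the right order is $1/T$. If bandwidth is limited only on average over the vertices, $O(\log\log n)$ rounds suffice (Ahn et al., 2015; Ghaffari et al., 2018). The same number of passes is optimal for semi-streaming algorithms (Assadi et al., 2024). Theorem 1 thus separates per-vertex bandwidth from average bandwidth exponentially.

**2) Local algorithms and graph neural networks.** The barriers of Kuhn et al. (2016), Rahman and Virág (2017), Loukas (2020) and Gamarnik (2023) rely on information moving only along edges of the graph. Definition 1 allows unrestricted global processing between rounds.

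**3) Query models.** Feige et al. (2020) introduced the edge-query problem for cliques in random graphs, and Roy Choudhury and Rao (2026) determine its value. With a total query budget, three rounds suffice in that model. The method in Theorem 3(ii) follows the combination of greedy steps and exhaustive search used by Feige et al. Rashtchian et al. (2021) study matrix–vector queries for planted cliques. They use the standard simulation of a linear query by players who hold disjoint sets of pairs, as we do in Theorem 3(i).

**4) Tools.** The partition in Section A.1 is a one-sided form of the density-restoring partition of Göös et al. (2017), and is close to the spread approximation of Kupavskii and Zakharov (2024). Mao et al. (2025) used density restoration in place of round elimination for pointer chasing. Covering a set by the neighbors of a small sample is familiar from the graph container method. Inequality (6) is Sidorenko's inequality for complete bipartite graphs. Comparing replicas of an algorithm with a forbidden structure follows overlap-gap arguments, such as those of Rahman and Virág (2017) and Gamarnik et al. (2025). The steps specific to this paper are the out-degree bound of Lemma 2 and the per-round bounds (7) and (8).
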